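# TASK-LABEL CERTIFICATES FOR CONSISTENCY MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency regularization asks a model to agree across an input and its edited version, and a mask restricts this penalty to outputs whose targets should survive the edit. Existing certificates for mask precision use separately verified validity labels, because judging one edit from ordinary task labels is as hard as learning the task. We ask whether certifying the precision is equally hard, and show that it is not. Consider a linear model with $d$ sub-Gaussian features, any marginal-preserving edit, any mask and any number of outputs. Let $v\ge e^{-d}$ be the allowed mass of wrongly selected pairs, $g$ the resolution at which target changes are judged, and $\bar\sigma$ the label scale. The worst-case number of task labels needed for certification is

$$\Theta\big(\bar\sigma^2g^{-2}\sqrt d\,\log^{3/2}(1/v)\big).$$

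A mask can therefore be certified with far fewer than the $d$ labels needed to learn one, and no edited input has to be labeled. The upper bound uses reverse hypercontractivity to turn an unbiased estimator of possibly very large variance into an upper confidence bound. The lower bound hides one harmful edit among many harmless ones.

## 1 INTRODUCTION

An edit can preserve some outputs of a structured predictor and change others. A consistency penalty on a changed output creates a bias that more data does not remove. Anonymous (2026) quantifies this harm in a linear model and proposes to penalize only the outputs chosen by a mask. The mask comes with a certificate for its *precision*, the fraction of selected outputs whose targets are preserved.

That certificate needs verified validity labels. These are hard to obtain, since validity compares two conditional means and annotators usually supply outcomes. Task labels are already available, but Proposition 11 of the same paper argues that using them is circular. To decide whether an edit is valid, one must estimate the target at two inputs, which is the original learning problem.

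This argument concerns individual pairs. A certificate concerns one number, the mass of selected pairs whose target changes too much. We therefore ask how many task labels a precision certificate costs. The question is not a routine estimation problem. The mass is a discontinuous functional of a predictor that cannot yet be learned, and it must be controlled in relative terms even when it is tiny.

We determine the cost up to a constant factor. It grows as the square root of the dimension and as the power $3/2$ of the logarithm of the inverse error budget. The harm threshold of Anonymous (2026) grows linearly with the number of penalized features. When these are a fixed fraction of all features, the certificate is available long before that threshold.

The paper makes three contributions.

- We construct a precision certificate from task labels alone. Its sample size does not depend on the number of outputs or on their dependence, and it needs only polynomially many unlabeled pairs (Theorem 3 and Corollary 6).
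- We prove a matching lower bound in the dimension, resolution, label scale and error budget jointly (Theorem 7).
- We give a dimension-free way to obtain upper confidence bounds for smooth functionals of a mean, using only second moments of the data (Proposition 4).

## 2 Related Work

**Masks and their certificates.** Consistency targets are often selected by confidence (Sohn et al., 2020) or by prediction displacement (Xu et al., 2022). Anonymous (2026) certifies such selections with binomial tests on validity labels, within the framework of Angelopoulos et al. (2021). That guarantee needs no model and costs at least of order $1/v$ validity labels. Ours relies on the linear model and uses none.

**Estimation without learning.** Quadratic functionals of a regression vector can be estimated from about $\sqrt d$ examples (Dicker, 2014; Verzelen & Gassiat, 2018; Kong & Valiant, 2018). Markov's inequality turns a mean squared target change into a precision bound. That bound cannot certify high precision when valid pairs change by half the tolerance. Kong et al. (2020) estimate optimal policy values from $\sqrt d$ examples under Gaussian covariates, where second moments determine the answer.

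The closest result is that of Lee et al. (2023). For sub-Gaussian covariates, they estimate an expected maximum of linear rewards to additive error $\epsilon$ with $\tilde O(2^{C/\epsilon}\sqrt d/\epsilon^5)$ examples. We share their use of multilinear unbiased estimators and their source for the factor $\sqrt d$, the near-orthogonality of independent feature vectors. We control a tail probability in relative terms, with optimal dependence on both the resolution and the size of the tail.

**Tolerant testing.** Smoothing followed by unbiased estimation is classical for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). Kania et al. (2025) characterize tolerant testing of $\ell_p$ norms in the Gaussian sequence model. Our lower bound combines the chi-square calculation for detection in regression (Ingster et al., 2010) with soft covering (Wyner, 1975).

**Reverse hypercontractivity.** This inequality is due to Borell (1982) and, on general product spaces, to Mossel et al. (2013). Liu et al. (2018) use it to prove converses in hypothesis testing. We use it to construct a test. We also use the Poisson estimator of an exponential (Beskos et al., 2006) and the Fock-space formula for its second moment (Last & Penrose, 2011). The versions we need are proved in the appendix.

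## 3 Mask Precision and Task Labels

We define the certification problem and then separate it from the problem of judging individual pairs.

### 3.1 Model and certificates

An input $x$ has real labels $y_1,\dots,y_K$ with conditional means $\eta_k(x)=\langle\theta_k,\phi(x)\rangle$, where $\phi(x)\in\mathbb R^d$. A possibly random edit maps $x$ to $Ax$. Write $\Delta=\phi(x)-\phi(Ax)$, so that output $k$ changes by $\langle\theta_k,\Delta\rangle$. We use coordinates in which $\Sigma=\mathbb E[\phi\phi^\top]$ is the identity.

**Assumption 1 (Marginal preservation).** The inputs $x$ and $Ax$ have the same law.

**Assumption 2 (Feature and label scales).** For known $\kappa,\bar\sigma$, every unit vector $u$, every $r\ge1$ and every $k$,

$$\big(\mathbb E|\langle u,\phi(x)\rangle|^r\big)^{1/r}\le\kappa\sqrt r,\qquad \mathbb E\big[y_k^2\langle u,\phi(x)\rangle^2\big]\le\bar\sigma^2 .$$

The second condition holds, for example, when $|y_k|\le\bar\sigma$. Noise may be heteroscedastic and dependent across outputs. Constants $c,C$ depend only on $\kappa$ and may change between occurrences.

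Following Anonymous (2026), fix a tolerance $\varepsilon$ and define validity by $V_k=\mathbf 1\{|\langle\theta_k,\Delta\rangle|\le\varepsilon\}$. A mask $\hat V_k(x,Ax)\in\{0,1\}$ is fixed independently of the calibration data. Define

$$q_k(t)=\mathbb P\big[\hat V_k=1,\ |\langle\theta_k,\Delta\rangle|>t\big],\qquad q(t)=\frac1K\sum_kq_k(t).$$

A mask with selection rate $s$ has precision $1-q(\varepsilon)/s$. Precision at least $1-\alpha$ therefore means $q(\varepsilon)\le v$, where $v=s\alpha$. Put $L=\log(e/v)$.

**Definition 1 (Task-label certificate).** A certificate with resolution $g$ and error $\delta$ observes $n$ i.i.d. examples $(x,y)$ and either accepts the mask or abstains. For every label distribution satisfying the assumptions, it must have two properties.

- *Soundness.* If $q(\varepsilon)>v$, it accepts with probability at most $\delta$.
- *Completeness.* If $q(\varepsilon-g)\le v/2$, it accepts with probability at least $1-\delta$.

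Until Section 4.3, the law of the unlabeled pair $(x,Ax)$ is known.

### 3.2 The cost of individual validity decisions

For individual pairs, the circularity is real.

**Proposition 2 (Masks cannot be learned early).** *Let $K=1$, let $\phi(x)=x$ be uniform on $\{\pm1\}^d$, and let $Ax=-x$. Draw $\theta\sim N(0,\varepsilon^2I/(4d))$ and use independent $N(0,\sigma^2)$ noise. On a fresh pair, every mask computed from $n$ labeled examples satisfies*

$$\big|\mathbb P[\hat V=1,V=0]-\mathbb P[\hat V=1]\,\mathbb P[V=0]\big|\le\frac{\varepsilon}{4\sigma}\sqrt{\frac nd}.$$

Here $\mathbb P[V=0]\approx0.32$. For fixed $\varepsilon/\sigma$ and $n=o(d)$, a learned mask with nonvanishing selection rate is asymptotically no better than random selection (proof in Appendix A.1).

## 4 A Finite-Sample Certificate from Task Labels

### 4.1 The guarantee

**Theorem 3 (Task labels certify precision).** *Suppose Assumptions 1 and 2 hold, $0<g\le\min(\varepsilon,\bar\sigma)$, and*

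$$n\ge C\,\frac{\bar\sigma^2}{g^2}\,L^{3/2}\sqrt{d+L}\;\log\frac e\delta. \tag{1}$$

*There is a statistic $\hat q$ such that, with probability at least $1-\delta$,*

$$0.9\,q(\varepsilon)\le\hat q\le1.1\,q(\varepsilon-g)+0.1\,v. \tag{2}$$

*Accepting when $\hat q\le0.8v$ is therefore a certificate with resolution $g$ and error $\delta$.*

Each mask receives a level-$\delta$ test, so these tests can replace the binomial tests in a fixed-sequence search over validator thresholds. Appendix A.6 assembles the proof from the following construction.

### 4.2 From an unbiased estimator to a confidence bound

**Smoothing.** Let $\nu_k(E)=\mathbb P[\hat V_k=1,\Delta\in E]$ and $m=\lceil\log_2(121/v)\rceil$. Lemma 8 constructs a positive band-limited function $\psi$ with

$$\mathbf 1\{|t|>\varepsilon\}\le\psi(t)\le\mathbf 1\{|t|>\varepsilon-g\}+12\cdot2^{-m}. \tag{3}$$

It suffices to bound the known function $F_k(u)=\int\psi(\langle u,\Delta\rangle)\,\nu_k(d\Delta)$ at the unknown point $\theta_k$.

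**Unbiased estimation.** The vectors $\xi_i=y_{ik}\phi(x_i)$ have mean $\theta_k$. Use a Poisson number of them, with mean $n_0$. Put $\rho=1/100$ and let $\Pi$ consist of the points $\xi_i/(\rho n_0)$. Obtain $\Pi'$ by keeping each point independently with probability $\rho$. For a finite multiset $\Xi\subset\mathbb R^d$, define

$$D_\Xi=\prod_{\zeta\in\Xi}(1+\partial_\zeta),$$

where $\partial_\zeta$ is the directional derivative. Then $D_{\Pi'}F_k(0)$ is unbiased for $F_k(\theta_k)$.

**Inflation.** Define

$$\|G\|_{w,u}^2=\sum_{j\ge0}\frac{w^j}{j!}\,\|\nabla^jG(u)\|^2,$$

using the Frobenius norm on tensors. We replace the unbiased estimate by a norm that also includes its derivatives:

$$U(F)=\Big(\mathbb E\big[\|D_{\Pi'}F\|_{b,0}^2\,\big|\,\Pi\big]\Big)^{1/2},\qquad b=\frac{2\bar\sigma^2}{\rho^2n_0}. \tag{4}$$

The statistic $\hat q$ is the median of $O(\log(e/\delta))$ independent copies of $K^{-1}\sum_kU(F_k)$.

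Call a real function $G$ *$w$-admissible* if $G(u)=\int e^{i\langle a,u\rangle}\mu_G(da)$ for a complex measure satisfying $\int e^{w|a|^2/2}|\mu_G|(da)<\infty$.

**Proposition 4 (A dimension-free confidence bound).** *Let the $\xi_i$ be i.i.d. with mean $\theta$ and $\mathbb E[\xi\xi^\top]\preceq\bar\sigma^2I$. If $F$ is $2b$-admissible and $F(\theta)>0$, then $U=U(F)$ satisfies*

$$\mathbb E\big[(F(\theta)/U)^{30}\big]\le1,\qquad \mathbb E\,(U-F(\theta))_+\le\|F-F(\theta)\|_{2b,\theta}.$$

The first inequality gives soundness. It holds however large the variance of the unbiased estimator is. The second reduces completeness to the following bound.

**Lemma 5 (Relative fluctuations).** *There is a constant $C_1$ such that, if $\gamma:=C_1wg^{-2}m^{3/2}\sqrt{m+d}\le1/2$, then $F_k$ is $w$-admissible and*

$$\|F_k-F_k(\theta_k)\|_{w,\theta_k}\le\sqrt{2\gamma}\,\big(q_k(\varepsilon-g)+2^{-m}\big).$$

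Lemma 5 alone would not give soundness through Chebyshev's inequality. When many changes lie between $\varepsilon-g$ and $\varepsilon$, its right-hand side can be far larger than $F_k(\theta_k)$. The inflation in (4) handles this case.

### 4.3 An unknown edit distribution

The empirical law of a few unlabeled pairs need not satisfy the moment bound used in Lemma 5. We can, however, replace it by any sub-Gaussian measure with approximately the same one-dimensional tails.

**Corollary 6 (Finitely many unlabeled pairs).** *Suppose $\Sigma$ and the pair law are unknown, and the budget $v$ is given. Under the conditions of Theorem 3, with a larger constant in (1), a certificate exists that additionally uses*

$$N=\Big\lceil CL\Big(d+\log\frac K\delta\Big)\Big(\frac1v+\frac{\bar\sigma^2}{g^2}\Big)\Big\rceil$$

*independent unlabeled pairs and their mask values.*

The proof is in Appendix A.7. For unknown $s$, one can take $v$ to be $\alpha$ times an independent lower confidence bound on $s$, adding its failure probability to $\delta$.

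## 5 Optimality of the Sample Size

**Theorem 7 (Matching lower bound).** *Let $e^{-d}\le\alpha\le1/16$ and $0<2g\le\varepsilon\le\bar\sigma/2$. Take $K=1$ and $\hat V\equiv1$, so that $v=\alpha$. There are an input law with $\kappa=1$ and a marginal-preserving edit law, both known, for which no certificate with resolution $g$ and error $1/4$ exists when*

$$n\le c\,\frac{\bar\sigma^2}{g^2}\sqrt d\,\log^{3/2}(1/\alpha).$$

In this range, Theorems 3 and 7 agree up to a constant at fixed confidence. The exponent $3/2$ has two sources. Under Gaussian features, a coefficient vector of squared norm about $g^2/L$ already creates enough violations, which contributes $L$. The edit may also reflect any one of $e^{cL}$ feature blocks, and detecting that one of them is harmful contributes $\sqrt{dL}$. Appendix A.8 proves the theorem.

## 6 Conclusion

In the linear model, choosing a mask and certifying one have different statistical costs. Learning which pairs are valid can take order $d$ task labels, whereas certifying precision takes order $\sqrt d\log^{3/2}(1/v)$. The guarantee requires a correctly specified conditional mean. It is also information-theoretic: we do not give a polynomial-time evaluation of (4), or of the measure chosen in Corollary 6. Whether an efficient certificate attains the same rate remains open.

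## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.

## REFERENCES

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.

Anonymous. Harm thresholds and certified masks for consistency regularization. Submitted to ICLR 2027, 2026.

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 68(3), 2006.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2), 2011.

L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 101(2), 2014.

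Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 4, 2010.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150, 2011.

J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

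Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62(3), 2001.

J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

K. Sohn et al. FixMatch: Simplifying semi-supervised learning with consistency and confidence. In *NeurIPS*, 2020.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24(4B), 2018.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21(2), 1975.

W. Xu, K. Chen, L. Mou, and T. Zhao. Document-level relation extraction with sentences importance estimation and focusing. In *NAACL*, 2022.

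## A Deferred Lemmas and Proofs

### A.1 Individual validity (Proposition 2)

Given the fresh input $x$, the change $Y=2\langle\theta,x\rangle$ has law $N(0,\varepsilon^2)$. Let $X$ be the training design and put $a=\varepsilon^2/(4d\sigma^2)$. Given also the training data, $Y$ is Gaussian with variance

$$\frac{\varepsilon^2}{d}\,x^\top(I+aX^\top X)^{-1}x\ge\frac{\varepsilon^2}{1+a|Xx|^2/d},$$

by Jensen's inequality. Since $\mathbb E|Xx|^2=nd$, the mutual information between $Y$ and $(x,\text{data})$ is at most $an/2$. By Pinsker's inequality, their joint law is within total variation $\sqrt{an/4}$ of the product of its marginals. This is the stated bound. □

### A.2 A band-limited majorant

**Lemma 8.** *For an integer $m\ge2$ and $0<g\le\varepsilon$, there is a positive function $\psi$ satisfying (3) that is the Fourier transform of a finite signed measure on $[-14m/g,14m/g]$. With $W(t)=\mathbf 1\{|t|>\varepsilon-g\}+2^{-m}$, it obeys*

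$$|\psi^{(j)}(t)|\le W(t)\Big(\frac Cg\sqrt{m\min(j,m)}\Big)^j,\qquad j\ge1. \tag{5}$$

*Proof.* Rescale so that $g=7$, and write $\operatorname{sinc}z=\sin z/z$.

For real $x$ we have $\sin^2x\le x^2/(1+x^2/3)$. This is immediate for $|x|\ge\pi$. For $0<|x|<\pi$, pair the terms $\pm l$ in $\sin^{-2}x=\sum_{l\in\mathbb Z}(x-l\pi)^{-2}$ and use convexity to get $\sin^{-2}x\ge x^{-2}+1/3$.

Put $B=(\sinh y/y)^2\ge1+y^2/3$. Then

$$|\operatorname{sinc}(x+iy)|^2=\frac{\sin^2x+\sinh^2y}{x^2+y^2}\le\frac{B(1+y^2/3)}{1+x^2/3}\le\frac{e^{4\min(y^2,|y|)}}{1+x^2/3}. \tag{6}$$

Let $Z=\int\operatorname{sinc}^{2m}$. Since $\operatorname{sinc}x\ge1-x^2/6$, integration over $|x|\le m^{-1/2}$ gives $Z\ge4/(3\sqrt m)$. Also,

$$\int(1+x^2/3)^{-m/2}dx\le\int(1+mx^2/6)^{-1}dx=\pi\sqrt{6/m}.$$

Thus $Z^{-1}(1+x^2/3)^{-m}$ has integral at most $6$, and its integral over $|x|\ge3$ is at most $6\cdot2^{-m}$.

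Define

$$\psi_0(z)=\frac1Z\int_{|u|>\varepsilon-3}\operatorname{sinc}^{2m}(z-u)\,du,\qquad\psi=\psi_0+6\cdot2^{-m}.$$

On the real line $0\le\psi_0\le1$, and the tail bound gives (3). The function $1-\psi_0$ is integrable, and its Fourier transform is supported in $[-2m,2m]$. This gives the Fourier representation.

By (6), $\psi_0$ is entire and $|\psi_0(x+iy)|\le6e^{4m\min(y^2,|y|)}$. The bound gains a factor $2^{-m}$ when $|x|\le\varepsilon-6$. For $j\le m$, Cauchy's estimate with radius $\sqrt{j/m}\le1$ gives

$$|\psi^{(j)}(t)|\le6W(t)e^{4j}(mj)^{j/2}.$$

For $j>m$, radius $j/m$ gives $|\psi^{(j)}(t)|\le6e^{4j}m^j\le6W(t)(2e^4m)^j$. Undoing the rescaling proves (5). □

### A.3 Two facts about Poisson processes

**Lemma 9 (Moments).** *Let $\Xi$ be a Poisson process with finite intensity measure $\Lambda$ on $\mathbb R^d$. Put $u=\int\zeta\,d\Lambda$ and $\Gamma=\int\zeta\zeta^\top d\Lambda$. Suppose $b\ge0$, $\Gamma+bI\preceq wI$, and $G$ is $w$-admissible. Then $D_\Xi G$ is almost surely $b$-admissible, and*

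$$\mathbb E\,D_\Xi G(0)=G(u),\qquad\mathbb E\|D_\Xi G\|_{b,0}^2\le\|G\|_{w,u}^2.$$

*Proof.* Differentiating the Fourier representation and summing gives

$$\|G\|_{w,u}^2=\iint e^{i\langle a+a',u\rangle-w\langle a,a'\rangle}\mu_G(da)\mu_G(da').$$

The operator $D_\Xi$ multiplies $\mu_G$ by $P_a=\prod_{\zeta\in\Xi}(1+i\langle a,\zeta\rangle)$. The identity $\mathbb E\prod_{\zeta\in\Xi}h(\zeta)=\exp\int(h-1)\,d\Lambda$ yields

$$\mathbb EP_a=e^{i\langle a,u\rangle},\qquad\mathbb E|P_a|^2=e^{a^\top\Gamma a},\qquad\mathbb EP_aP_{a'}=e^{i\langle a+a',u\rangle-a^\top\Gamma a'}.$$

The middle identity and Cauchy–Schwarz give the admissibility claim and justify Fubini's theorem. The first identity gives the mean. The third gives

$$\begin{aligned}\mathbb E\|D_\Xi G\|_{b,0}^2&=\iint e^{i\langle a+a',u\rangle-a^\top(\Gamma+bI)a'}\mu_G(da)\mu_G(da')\\&=\sum_{j\ge0}\frac1{j!}\big\langle\nabla^jG(u),(\Gamma+bI)^{\otimes j}\nabla^jG(u)\big\rangle\le\|G\|_{w,u}^2.\qquad\square\end{aligned}$$

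**Lemma 10 (Reverse hypercontractivity).** *Let $\Pi$ be Poisson with finite intensity $\Lambda$, and let $\Pi'$ be its $\rho$-thinning, where $\rho=1/100$. Let $\Pi^+$ be an independent Poisson process with intensity $(1-\rho)\Lambda$. For $f\ge0$, put $Tf(\Pi)=\mathbb E[f(\Pi'+\Pi^+)\mid\Pi]$. Then*

$$\mathbb E(Tf)^{-15}\le\big(\mathbb E\sqrt{f(\Pi)}\big)^{-30}.$$

*Proof.* By monotone convergence, we may assume that $f$ is bounded above and away from zero. Write $\|h\|_r=(\mathbb Eh^r)^{1/r}$, also for $r<1$.

*One variable.* On any probability space, let $T_1h=\rho h+(1-\rho)\mathbb Eh$. Normalize $\mathbb E\sqrt h=1$. Put $X=\sqrt h-1\ge-1$ and $B=1+(1-\rho)\mathbb EX^2$. Then $T_1h\ge B+2\rho X$.

For $t\ge-0.02$, Taylor's theorem gives $(1+t)^{-15}\le1-15t+170t^2$. Taking $t=2\rho X/B$ and using $\mathbb EX=0$,

$$\mathbb E(T_1h)^{-15}\le B^{-15}(1+0.07\,\mathbb EX^2)\le1.$$

Hence $\|T_1h\|_{-15}\ge\|h\|_{1/2}$.

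*Products.* Suppose operators $T_1,T_2$ have this property and act on independent variables $x_1,x_2$. The functional $\|\cdot\|_{1/2}$ is concave on nonnegative functions, so

$$\|T_1T_2h\|_{-15}\ge\big\|\,\|T_2h\|_{1/2,x_1}\big\|_{-15,x_2}\ge\big\|T_2\|h\|_{1/2,x_1}\big\|_{-15,x_2}\ge\|h\|_{1/2}.$$

Induction covers every finite product.

*Poisson limit.* Give the points of $\Pi$ independent uniform labels in $\{1,\dots,M\}$. This splits $\Pi$ into $M$ independent blocks. Let $T^{(M)}$ keep each block with probability $\rho$ and resample it otherwise. The product inequality applies to $T^{(M)}$.

If $J$ blocks are kept, the new points form a Poisson process with intensity $(1-J/M)\Lambda$. Its law is within total variation $|J/M-\rho|\Lambda(\mathbb R^d)$ of the law of $\Pi^+$. When all labels are distinct, the kept points form a $\rho$-thinning. On that event,

$$|T^{(M)}f-Tf|\le\|f\|_\infty\Lambda(\mathbb R^d)M^{-1/2}.$$

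The event has probability tending to one. Bounded convergence completes the proof. □

### A.4 The confidence bound (Proposition 4)

Let $\Lambda$ be the intensity of $\Pi$. Its first moment is $\theta/\rho$, and its second moment is at most $(b/2)I$.

*First inequality.* Let $\Pi^+$ be as in Lemma 10. Let $\Pi^-$ consist of the negatives of the points of an independent copy of $\Pi^+$. These processes are used only in the analysis. Define

$$f(\Xi)=\mathbb E_{\Pi^-}\big[(D_{\Xi+\Pi^-}F(0))^2\big].$$

The intensity of $\Pi+\Pi^-$ has first moment $\theta/\rho-(1-\rho)\theta/\rho=\theta$ and second moment at most $bI$. Jensen's inequality and Lemma 9 give

$$\mathbb E\sqrt{f(\Pi)}\ge\mathbb E\,D_{\Pi+\Pi^-}F(0)=F(\theta).$$

The intensity of $\Pi^++\Pi^-$ has first moment zero and second moment at most $bI$. Condition on $\Pi'$ and apply Lemma 9 to the $b$-admissible function $D_{\Pi'}F$, with $(0,b)$ in place of $(b,w)$. This gives

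$$\mathbb E_{\Pi^+}f(\Pi'+\Pi^+)=\mathbb E_{\Pi^+,\Pi^-}\big[(D_{\Pi^++\Pi^-}D_{\Pi'}F(0))^2\big]\le\|D_{\Pi'}F\|_{b,0}^2.$$

Averaging over the thinning shows that $Tf\le U^2$. Lemma 10 now yields $\mathbb EU^{-30}\le F(\theta)^{-30}$.

*Second inequality.* The operator $D_{\Pi'}$ fixes constants, so the triangle inequality gives $U(F)\le F(\theta)+U(F-F(\theta))$. The intensity of $\Pi'$ has first moment $\theta$ and second moment at most $bI$. By Lemma 9,

$$\mathbb E\,U(F-F(\theta))^2\le\|F-F(\theta)\|_{2b,\theta}^2.$$

Cauchy–Schwarz finishes the proof. □

### A.5 Relative fluctuations (Lemma 5)

Drop the index $k$. By Assumptions 1 and 2, $\nu$ is a measure of mass at most one satisfying

$$\|\langle u,\Delta\rangle\|_{L^r(\nu)}\le4\kappa\sqrt r\,|u|\qquad(r\ge1). \tag{7}$$

The constant $2\kappa$ would suffice; the slack is used in Appendix A.7. We use no other property of $\nu$.

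A $1/2$-net of the unit sphere with at most $5^d$ points gives

$$\big\||\Delta|\big\|_{L^r(\nu)}\le\big\||\Delta|\big\|_{L^{r+d}(\nu)}\le40\kappa\sqrt{r+d}.$$

In particular, $\int e^{c|\Delta|^2}d\nu<\infty$. The frequencies of $F$ are $\omega\Delta$ with $|\omega|\le14m/g$, and $wm^2/g^2\le\gamma/C_1$. Hence $F$ is $w$-admissible when $C_1$ is large. Applying (7) with $u=\Delta'$ also gives

$$\|\langle\Delta,\Delta'\rangle\|_{L^r(\nu\otimes\nu)}\le C\sqrt{r(r+d)}. \tag{8}$$

Write $W=W(\langle\theta,\Delta\rangle)$ and $W'=W(\langle\theta,\Delta'\rangle)$. Put $\beta=q_k(\varepsilon-g)+2^{-m}$. Then $W\le2$, $\int W\,d\nu\le\beta$ and $\beta\ge2^{-m}$. For $j\ge1$, Hölder's inequality gives

$$\begin{aligned}\iint WW'|\langle\Delta,\Delta'\rangle|^j\,d\nu\,d\nu&\le\|\langle\Delta,\Delta'\rangle\|_{j+m}^j\,\big(4^{j/m}\beta^2\big)^{m/(j+m)}\\&=\|\langle\Delta,\Delta'\rangle\|_{j+m}^j\,\beta^2\,(4/\beta^2)^{j/(j+m)}\\&\le\beta^2\big(4\|\langle\Delta,\Delta'\rangle\|_{j+m}\big)^j.\end{aligned}$$

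The last step uses $4/\beta^2\le4^{m+1}$ and $m+1\le j+m$. Next,

$$\|\nabla^jF(\theta)\|^2=\iint\psi^{(j)}(\langle\theta,\Delta\rangle)\,\psi^{(j)}(\langle\theta,\Delta'\rangle)\,\langle\Delta,\Delta'\rangle^j\,d\nu\,d\nu.$$

Combining these displays with (5), (8) and $j!\ge(j/e)^j$ yields

$$\frac{w^j}{j!}\|\nabla^jF(\theta)\|^2\le\beta^2\Big[\frac{Cw}{g^2}\cdot\frac{m\min(j,m)}j\sqrt{(j+m)(j+m+d)}\Big]^j.$$

The factor following $Cw/g^2$ is at most $m\sqrt{2m(2m+d)}$. This is immediate for $j\le m$. For $j>m$, the factor is at most $m^2\sqrt{4+2d/j}$, which obeys the same bound. The bracket is therefore at most $\gamma$ when $C_1$ is large. Summing over $j\ge1$ gives at most $2\gamma\beta^2$. □

### A.6 Certified precision (Theorem 3)

Split the sample into an odd number $J\asymp\log(e/\delta)$ of groups, and take $n_0=\lfloor n/J\rfloor/20$. In each group, the Poisson count exceeds the available examples with probability at most $1/20$. Count this event as a failure. We analyze an untruncated Poisson sample, which agrees with the procedure outside that event.

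Since $m\asymp L$, condition (1) ensures $\gamma\le10^{-5}$ in Lemma 5 with $w=2b$. Put

$$\bar U=\frac1K\sum_kU(F_k),\qquad\bar F=\frac1K\sum_kF_k(\theta_k).$$

Outputs with $\nu_k=0$ contribute zero to both sums and can be omitted. By (3),

$$q(\varepsilon)\le\bar F\le q(\varepsilon-g)+12\cdot2^{-m}.$$

The ratio $\bar U/\bar F$ is a convex combination of the ratios $U(F_k)/F_k(\theta_k)$. Convexity of $t^{-30}$ and Proposition 4 give $\mathbb E(\bar F/\bar U)^{30}\le1$, without any independence across outputs. Hence

$$\mathbb P[\bar U<0.9\bar F]\le0.9^{30}<1/20.$$

With $\bar\beta=q(\varepsilon-g)+2^{-m}$, Proposition 4 and Lemma 5 give $\mathbb E(\bar U-\bar F)_+\le\bar\beta/200$. Thus, except with probability $1/20$,

$$\bar U\le\bar F+\bar\beta/10\le1.1\,q(\varepsilon-g)+12.1\cdot2^{-m}\le1.1\,q(\varepsilon-g)+0.1v.$$

Each group satisfies (2) with probability at least $0.85$. By Hoeffding's inequality, their median satisfies it with probability at least $1-\delta$. On that event, $q(\varepsilon)>v$ implies $\hat q>0.9v$, while $q(\varepsilon-g)\le v/2$ implies $\hat q\le0.65v$. □

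### A.7 Finitely many unlabeled pairs (Corollary 6)

The proof of (2) used only the mean and second moment of the vectors $\xi_i$, together with (7) for the measures $\nu_k$. These measures need not come from the actual edit law.

We use two published bounds.

- Under Assumption 2, for $t\in(0,1)$, a sample of size $C(d+\log(1/\delta))/t^2$ gives $\|\hat\Sigma-I\|\le t$ with probability $1-\delta$ (Vershynin, 2012, Corollary 5.50).
- For a class of events of VC dimension $D$, a sample of size $C(DL+\log(1/\delta))/v$ gives $|\hat P-P|\le10^{-3}(\hat P+P+v)$ uniformly over the class with probability $1-\delta$ (Li et al., 2001).

Apply the first bound with $t=cg/(\bar\sigma\sqrt L)$. Apply the second, for each $k$, to the events $\{\hat V_k=1,|\langle u,\Delta\rangle|>a\}$ with $u\in\mathbb R^d$ and $a\ge0$. These have VC dimension $O(d)$. With the stated $N$, all the bounds hold with probability at least $1-\delta/2$. Condition on this event.

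Use the empirically whitened features $\tilde\phi=\hat\Sigma^{-1/2}\phi$, which are computable up to an irrelevant rotation. The vectors $y_k\tilde\phi$ have mean $\tilde\theta_k=\hat\Sigma^{-1/2}\theta_k$ and second moment at most $4\bar\sigma^2I$. Moreover,

$$\langle\tilde\theta_k,\tilde\Delta\rangle-\langle\theta_k,\Delta\rangle=\langle(\hat\Sigma^{-1}-I)\theta_k,\Delta\rangle.$$

Assumption 2 implies $|\theta_k|\le\bar\sigma$. For small $c$, Markov's inequality with moment order $\log(100/v)$ shows that this difference exceeds $g/3$ in absolute value with probability at most $v/100$.

Choose any measures $\tilde\nu_k$ of mass at most one that satisfy (7) and match the empirical masses of the events above to the stated accuracy. The true selected laws of $\tilde\Delta$ qualify, so such measures exist. After adding $v/2$ to each, the chosen and true masses of every such event are within a factor $1.01$.

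Apply (2) to these measures, with tolerance $\varepsilon-g/3$, resolution $g/3$ and error $\delta/2$. Write $\tilde q$ for their averaged tail at the points $\tilde\theta_k$.

- If $q(\varepsilon)>v$, then $\tilde q(\varepsilon-g/3)>0.97v$, so $\hat q>0.87v$.
- If $q(\varepsilon-g)\le v/2$, then $\tilde q(\varepsilon-2g/3)\le0.53v$, so $\hat q<0.69v$.

The threshold $0.8v$ separates the two cases. □

### A.8 The lower bound (Theorem 7)

Put $\ell=\log(1/\alpha)\le d$. It suffices to treat the largest $n$ allowed by the theorem.

**The model.** Let $H(t)$ be the probability that a standard Gaussian exceeds $t$ in absolute value. Define $z$ by $H(z)=\sqrt\alpha$, so that $z>1$. The Mills-ratio bound $H(z)\ge e^{-2z^2}$ gives $z^2\ge\ell/4$. Log-concavity of $H$ gives $H(3z)\le H(z)^3\le\alpha/4$.

The features are a uniform sign $x_0$ and an independent vector $x'\sim N(0,I_{d-1})$. For $\vartheta\in\mathbb R^{d-1}$ with $|\vartheta|\le g/z$, let

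$$y=(\varepsilon/2-g)x_0+y',\qquad y'=\langle\vartheta,x'\rangle+N(0,\bar\sigma^2/4-|\vartheta|^2).$$

Even moments of linear combinations of independent signs and Gaussians are at most the corresponding Gaussian moments. This gives $\kappa=1$. For unit $u$, Cauchy–Schwarz also gives

$$\mathbb E[y^2\langle u,\phi\rangle^2]\le3\,\mathbb Ey^2\le3(\bar\sigma^2/16+\bar\sigma^2/4)<\bar\sigma^2.$$

Given sets $S_1,\dots,S_M$ of Gaussian coordinates, the edit picks $j$ uniformly and negates $x_0$ and the coordinates in $S_j$. It preserves the marginal. The target change is

$$(\varepsilon-2g)x_0+2\langle\vartheta_{S_j},x'\rangle.$$

We use two consequences.

- **(a)** If $|\vartheta|=g/z$, $\vartheta$ is supported on some $S_j$, and $M<1/(2\sqrt\alpha)$, then $q(\varepsilon)\ge H(z)/(2M)>\alpha$.
- **(b)** If $|\vartheta_{S_j}|\le g/(6z)$ for every $j$, then $q(\varepsilon-g)\le H(3z)\le\alpha/2$.

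A certificate accepts with probability at most $1/4$ in case (a) and at least $3/4$ in case (b).

**A second moment.** Let $P_\vartheta$ be the law of the sample. Let $Q_S$ be its mixture over vectors supported on $S$ with independent entries $\pm g/(z\sqrt{|S|})$.

The vector $(2y'/\bar\sigma,x')$ is Gaussian with covariance $I+E_\vartheta$, where $E_\vartheta$ has off-diagonal blocks $2\vartheta/\bar\sigma$ and is otherwise zero. Gaussian integration gives

$$\mathbb E_{P_0}\Big[\frac{dP_\vartheta}{dP_0}\frac{dP_{\vartheta'}}{dP_0}\Big]=\det(I-E_\vartheta E_{\vartheta'})^{-n/2}=(1-t)^{-n},\qquad t=\frac{4\langle\vartheta,\vartheta'\rangle}{\bar\sigma^2}.$$

Here $|t|\le1/4$, so $(1-t)^{-n}\le e^X$ for $X=2n|t|$. Put $h=8ng^2/(z^2\bar\sigma^2\sqrt{|S|})$. For independent draws $\vartheta,\vartheta'$, the variable $t$ is a sum of independent signs with equal weights. Thus $\mathbb EX^2=h^2$ and $\mathbb Ee^{2X}\le2e^{2h^2}$. Using $e^X-1\le Xe^X$ and Cauchy–Schwarz,

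$$\chi^2(Q_S\|P_0)\le\sqrt2\,he^{h^2}\le e^{2h^2}. \tag{9}$$

Whenever $|S|\ge d/600$, the assumed bound on $n$ gives $h\le800c\sqrt\ell$.

**Large $\ell$.** Suppose $\ell\ge\ell_0$, a sufficiently large absolute constant. Take $d_0=\lfloor(d-1)/300\rfloor\ge d/600$ disjoint groups of 300 Gaussian coordinates. A random set $S$ contains one uniform coordinate from each group. Draw $S_1,\dots,S_M$ independently in this way, where

$$M=\lceil e^{\ell/10^5}\rceil<1/(2\sqrt\alpha).$$

Define

$$Q_{\rm bad}=\frac1M\sum_jQ_{S_j},\qquad Q_{\rm good}=\mathbb E_SQ_S.$$

Every component of $Q_{\rm bad}$ satisfies (a). For fixed $S_j$, the overlap $|S\cap S_j|$ is $\mathrm{Binomial}(d_0,1/300)$. It exceeds $d_0/36$ with probability at most $(36e/300)^{d_0/36}\le e^{-d/21600}$. Since $\ell\le d$, a union bound shows that components satisfying (b) have weight at least $9/10$ in $Q_{\rm good}$, for every choice of the $S_j$.

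The density of $Q_{\rm bad}$ is an average of $M$ i.i.d. elements of $L^2(P_0)$ whose mean is the density of $Q_{\rm good}$. By (9),

$$\mathbb E\,\mathrm{TV}(Q_{\rm bad},Q_{\rm good})\le\tfrac12\sqrt{e^{2h^2}/M}.$$

Choose $c$ so that $2h^2\le\ell/(2\cdot10^5)$. The right-hand side is then at most $1/10$ for $\ell\ge\ell_0$. Fix sets $S_j$ for which the distance is at most $1/10$. A certificate would accept with probability at least $0.675$ under $Q_{\rm good}$ and at most $0.25$ under $Q_{\rm bad}$, a contradiction.

**Bounded $\ell$.** For $\ell<\ell_0$, take $M=1$ and let $S_1$ contain all Gaussian coordinates. Every component of $Q_{S_1}$ satisfies (a), and $P_0$ satisfies (b). After decreasing $c$, the first inequality in (9) gives $\mathrm{TV}(Q_{S_1},P_0)\le1/10$. This again rules out a certificate. □
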